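\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\pcal}{\mathcal P}
\newcommand{\hcal}{\mathcal H}
\newcommand{\kcal}{\mathcal K}
\newcommand{\mcal}{\mathcal M}
\newcommand{\bcal}{\mathcal B}
\newcommand{\ccal}{\mathcal C}
\newcommand{\la}{\lambda}
\newcommand{\ee}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{{\sc Theorem}}[section]

\title[Double Scaling Limit via Hardy Spaces]
{Double Scaling Limit at an Interior Critical Point and the Painlev\'e II Hierarchy: a Proof via Hardy Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a unitary ensemble with a polynomial potential, whose equilibrium measure is regular except for one interior zero of the density of order $2m$, we give an elementary proof that the correlation kernel has a double scaling limit governed by the $m$-th equation of the Painlev\'e II hierarchy. When the support is one interval we also obtain the limit of the recurrence coefficients.
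\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a nonconstant real polynomial of even degree with positive leading coefficient, and give the Hermitian $n\times n$ matrices the distribution $Z^{-1}\exp(-N\operatorname{Tr}V(M))\,dM$. The correlation functions of the eigenvalues are determinants built from the kernel
\begin{equation}
\kcal_n(x_1,x_2)=\sum_{j<n}\psi_j(x_1)\psi_j(x_2),
\end{equation}
where $\psi_0,\psi_1,\dots$ come from orthonormalizing $x^je^{-NV(x)/2}$ in $L^2(\R)$. The recurrence coefficients are defined by
$x\psi_n=\gamma_{n+1}\psi_{n+1}+\beta_n\psi_n+\gamma_n\psi_{n-1}$.

We recall some potential theory (see \cite{DKMVZ}). The equilibrium measure $\rho(x)dx$ of $V$ lives on a finite union of cuts, $S=\bigcup_{j=1}^q[a_j,b_j]$. With $R(z)=\prod(z-a_j)(z-b_j)$ and a polynomial $h$,
\begin{equation}\label{eqm}
\rho=\frac{|h|\sqrt{|R|}}{2\pi},\qquad
V'(z)-2\int_S\frac{\rho(s)\,ds}{z-s}=h(z)R^{1/2}(z).
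\end{equation}
The function $V(x)-2\int\log|x-s|\,\rho(s)ds$ attains its minimum over $\R$ at every point of $S$. We also use the equilibrium density $\omega$ of the set $S$ without external field. It has mass one, its logarithmic potential is constant on $S$, and $\omega\sqrt{|R|}$ is the modulus of a polynomial with no zeros on $S$ \cite[Lemma 4.4.1]{ST}.

Our hypothesis is the general one of Bleher and Eynard \cite[Section 3.1]{BE}.

\smallskip\noindent
{\bf (H)} {\it The above minimum is attained only on $S$. The polynomial $h$ has exactly one zero $c$ on $S$, it is interior to $S$, and $\rho(x)\sim\rho_0(x-c)^{2m}$ as $x\to c$, where $\rho_0>0$, $m\ge1$.}
\smallskip

The scaling variables and the phase function are
\begin{equation}\label{scal}
K=(\pi\rho_0N)^{-\frac1{2m+1}},\quad x=c+Ky,\quad t_n=\pi\omega(c)K(n-N),\quad
\Theta(y)=\frac{y^{2m+1}}{2m+1}+ty .
\end{equation}
In \cite{BE} the double scaling limit is obtained from an ansatz, and the resulting differential system is solved in the theorem of that paper. We prove the theorem and, under (H), the limit. There are three statements.

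{\it Correlation kernel.} If $t_n\to t$, the rescaled kernel converges to the kernel of the orthogonal projection onto
\begin{equation}\label{space}
\hcal_t=\{\chi\in L^2(\R)\ \text{real}:\ e^{i\Theta}\chi\in H^2\},
\end{equation}
where $H^2$ is the Hardy space of the upper half-plane. This kernel is built from two entire functions $f,g$ (Theorem \ref{T1}). The order $m$ and the number of cuts are arbitrary.

For $m=1$ the limit was proved by Bleher and Its \cite{BI} for the even quartic and by Claeys and Kuijlaars \cite{CK} in general; see \cite{BDJ} for the circle. The theorem in \cite{CK} is stated for real analytic $V$ and allows further singular points. These proofs apply the steepest descent method to a matrix Riemann--Hilbert problem. That of \cite{CK} needs a modified equilibrium problem, a global parametrix, Airy parametrices, and a Painlev\'e parametrix taken from isomonodromy theory. Shcherbina \cite{Sh} treats even, possibly nonanalytic, one-cut potentials by a perturbation analysis of the string equations. For $m\ge2$ the answer is described in \cite{BE}, \cite{Ku}, but we have not found a proof in the literature.

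Our proof uses none of this apparatus. It rests on one polynomial of prescribed modulus, constructed in the Appendix, and on weak compactness. The use of normal families and spaces of entire functions in universality questions is due to Lubinsky \cite{Lu}. The polynomial comes from the center of mass discretization of Totik \cite{To}, with the zeros moved off the axis in the spirit of \cite{LS}.

{\it Recurrence coefficients.} For one cut we prove the ansatz of \cite{BE} for $\gamma_n$, $\beta_n$ with error $O(K^2)$, and for $\psi_n$ with error $O(K)$ (Theorem \ref{T2}). The ansatz has to be corrected by an $N$-dependent phase. For $m=1$ the formulas for $\gamma_n,\beta_n$ and this correction are due to Claeys, Kuijlaars and Vanlessen \cite{CKV}. In this part we do deform a contour, but an a priori $L^2$ bound takes the place of all local parametrices. Piorkowski \cite{Pi} used such a strategy for fixed weights on $[-1,1]$.

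{\it The hierarchy.} Theorem \ref{T3} is the theorem of \cite{BE}, with all its parameters $t_1,\dots,t_m$. We replace the induction of \cite{BE} by the truncation of one series, a classical device of soliton theory \cite{Di}. This also shows that the recursion of \cite{BE} can be solved in differential polynomials. Theorem \ref{T4} states that $f,g$ solve the corresponding linear system. The system goes back to Flaschka and Newell \cite{FN}. The pole-free solutions of the hierarchy attached to the phase $\Theta$ were studied by Cafasso, Claeys and Girotti \cite{CCG}. We construct what we need directly from a linear integral equation, in the tradition of Ablowitz and Segur \cite{AS}.

\section{Critical Behavior at an Interior Zero of the Density}

In this section (H) holds, $N\to\infty$, and $t_n$ stays bounded. Thus $n-N=O(1/K)$ and $1/K=O(N^{1/3})$. Positive constants $C,c_0$, and those implied by $O$ and $\asymp$, do not depend on $n,N$. We write $\|\cdot\|$ for the norm of $L^2(\R)$ and $F^*(z)=\overline{F(\bar z)}$. Boundary values are taken from above. Recall that the Cauchy integral maps $L^2$ boundedly to $H^2$, that $|F(z)|\le\|F\|(\Im z)^{-1/2}$ for $F\in H^2$, and that a product of two $H^2$ functions has integral zero.

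\subsection{Weighted Polynomials at the Critical Point}

On the $j$-th cut put
\begin{equation}\label{mu}
d\mu=\bigl[(N+\nu_j)\rho+(n-N)\omega\bigr]dx ,
\end{equation}
where $\nu_j=O(1)$ are chosen so that every cut has integer mass and the total mass is $n$. For one cut, $\nu_1=0$. As in \cite{CK}, the measure is allowed to be signed. The function
\[
G(z)=\exp\int\log(z-s)\,d\mu(s)\sim z^n\qquad(z\to\infty)
\]
is single-valued and analytic off $S$, and $|G|$ is continuous and positive on $\C$. Set $E=wG$, where $w$ is the positive multiple of $e^{-NV/2}$ for which $|E(c)|=1$.

The terms with $\nu_j$ have bounded density and total mass zero, so they change $\log|G|$ by $O(1)$. For real $x$ at distance $d$ from $S$, (\ref{eqm}) and (H) give $\log|E|\le-c_0Nd^{3/2}+CN^{1/3}d^{1/2}+C$. Consequently, with new constants,
\begin{equation}\label{E1}
|E|\asymp1\ \text{ on }S,\qquad |E|\le Ce^{-c_0Nd^{3/2}}\ \text{ on }\R .
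\end{equation}
Continued from above to a fixed disk $|z-c|\le2\delta$, the function $E$ satisfies $E'/E=-i\pi[N\rho+(n-N)\omega]+O(1)$, again by (\ref{eqm}). In this disk, with $t=t_n$,
\begin{equation}\label{E2}
E(c+Ky)=E(c)\exp\bigl[-i\Theta(y)+O\bigl(K(1+|y|)^{2m+2}\bigr)\bigr].
\end{equation}

{\it Two inequalities.} The kernel $\kcal_n$ projects the real space $L^2(\R)$ onto $\pcal_n=\{wP:\deg P<n\}$. If $\psi=wP\in\pcal_n$, then $\psi/E=P/G$ is bounded and analytic off $S$ and vanishes at infinity. So it is the Cauchy integral of its jump on $S$, which is $O(|\psi|)$ by (\ref{E1}). Thus
\begin{equation}\label{in}
\psi\in\pcal_n\quad\Longrightarrow\quad \psi/E\in H^2,\quad\|\psi/E\|\le C\|\psi\|.
\end{equation}
Next let $r\perp\pcal_n$. The Appendix provides a monic polynomial $Q$ of degree $n$, with all zeros in $\Im z<0$, such that $|Q|\asymp|G|$ on $\R$. Since $rw$ is orthogonal to $(Q(x)-Q(z))/(x-z)$,
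\[
\hat r(z):=\frac{G(z)}{2\pi i}\int_\R\frac{rw\,dx}{x-z}
=\frac{G(z)}{Q(z)}\cdot\frac1{2\pi i}\int_\R\frac{rwQ\,dx}{x-z},\qquad\Im z>0.
\]
Here $|wQ|\le C$ on $\R$ by (\ref{E1}), and $|G/Q|\le C$ in the half-plane by the maximum principle. Together with the Plemelj formula this gives
\begin{equation}\label{out}
r\perp\pcal_n\quad\Longrightarrow\quad r=2\Re(\hat r/E),\quad\hat r\in H^2,\quad\|\hat r\|\le C\|r\|.
\end{equation}

{\it Passage to the limit.} Let $t_n\to t$. Apply the unitary dilation $\psi\mapsto\sqrt K\psi(c+Ky)$, and let $\Pi_N$ project onto the image of $\pcal_n$. Its kernel is $K\kcal_n(c+Ky_1,c+Ky_2)$. Let $\Pi$ project onto $\hcal_t$.

Fix a real $\chi\in L^2$ and let $\chi_1$ be a weak limit point of $\Pi_N\chi$. By (\ref{E2}) and the weak compactness of balls in $H^2$, (\ref{in}) gives $\chi_1\in\hcal_t$, while (\ref{out}) gives $\chi-\chi_1=2\Re(e^{i\Theta}a)$ with some $a\in H^2$. The last function is orthogonal to $\hcal_t$. Hence $\chi_1=\Pi\chi$, that is, $\Pi_N\to\Pi$ weakly.

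By (\ref{E2}), (\ref{in}) and reflection, a unit vector in the range of $\Pi_N$ is an entire function which is $O(|\Im y|^{-1/2})$ on any fixed compact set. Averaging over disks shows that it is $O(1)$ there. Therefore the functions $\Pi_N\chi$ form a normal family on $\C$, and the kernels of $\Pi_N$ form one on $\C^2$. We conclude that {\it $\hcal_t$ consists of entire functions, and the kernel of $\Pi_N$ converges locally uniformly to the kernel of $\Pi$.} It remains to compute the latter.

\subsection{Basic Integral Equation}

Let $\ell=\R+i$. For $t\in\R$ and $\la\in\C$ consider the equation
\begin{equation}\label{M}
a^*(y)=\bar\la+\frac1{2\pi i}\int_\ell\frac{e^{2i\Theta(s)}a(s)}{s-y}\,ds .
\end{equation}
In any strip $0\le\Im s\le\eta$ we have $|e^{2i\Theta(s)}|\le C\exp(-|\Re s|^{2m}\Im s)$. Taken at $\bar y\in\ell$, (\ref{M}) therefore reads $a=\la+T_ta$, where $T_t$ is a real-linear operator on $L^\infty(\ell)$, smooth in $t$. It is compact, since it maps the unit ball to functions that are equicontinuous and uniformly $O(1/y)$.

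A solution extends by (\ref{M}) to a bounded analytic function in $\Im y\ge0$. So $\ell$ can be moved to any line $\R+i\eta$, $\eta>0$, and $a$ is entire. Above the line of integration, the right side of (\ref{M}) equals
\[
F=a^*+e^{2i\Theta}a ,
\]
by the residue theorem. Expanding the Cauchy kernel we get, for every $\eta>0$,
\begin{equation}\label{asy}
a=\la+\frac{a^{(1)}}y+O(y^{-2})\quad(\Im y\ge-\eta),\qquad
F=\bar\la+\frac{\overline{a^{(1)}}}y+O(y^{-2})\quad(\Im y\ge\eta).
\end{equation}
In particular $F$ is bounded in $\Im y\ge0$.

Suppose that $\la=0$. Then $a$ and $F$ are $O(1/y)$ in $\Im y\ge0$, so they lie in $H^2$. On $\R$ we have $F\perp\bar a$ and $|F-\bar a|=|a|$, whence $F=0$. Now $a^*=-e^{2i\Theta}a$ is bounded in $\Im y\le1$ and is $O(\exp(-|\Re y|^{2m}))$ on $\ell$. A nonzero bounded analytic function in a half-plane has a convergent logarithmic integral, so $a=0$. (This is a scalar form of the vanishing lemma of \cite{DKMVZ}, \cite{CKV}.)

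By the Fredholm alternative, $1-T_t$ is invertible for all real $t$. Thus (\ref{M}) has a unique solution $a_\la$, smooth in $t$ and real-linear in $\la$. The first derivatives of $a_\la$ and $F_\la$ in $t$ and $y$ are $O(1/y)$ in the regions (\ref{asy}). Since $\Theta$ is odd, $a_\la^*(-y)$ solves (\ref{M}) with $\bar\la$ in place of $\la$, so it equals $a_{\bar\la}(y)$. Hence there are smooth {\it real} functions $u(t),v(t)$ such that
\begin{equation}\label{u}
\frac1\pi\int_\ell e^{2i\Theta}a_\la\,ds=u\la+v\bar\la,\qquad
a_\la^{(1)}=\frac{u\bar\la+v\la}{2i}.
\end{equation}

\subsection{Universal Kernel}

Put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\ee=\begin{pmatrix}e^{-i\pi/4}\\e^{i\pi/4}\end{pmatrix},
\]
so that $J\ee=i\ee$ and $\sigma_1\ee=\bar\ee$. Form the columns $a_\ee,F_\ee$ componentwise, and define
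\begin{equation}\label{fg}
\phi=e^{i\Theta}a_\ee,\qquad
\Phi=\begin{pmatrix}f\\g\end{pmatrix}=\frac{\phi+\phi^*}2=\frac{e^{-i\Theta}F_\ee}2,\qquad
\Psi=(\phi,\phi^*).
\end{equation}
Let $Z$ be the matrix $(a_\ee,F_\ee)$ for $\Im y\ge1$, $(a_\ee,a_\ee^*)$ for $|\Im y|<1$, and $(F_\ee^*,a_\ee^*)$ for $\Im y\le-1$. In each of these regions,
\begin{equation}\label{Psi}
\Psi=Ze^{i\Theta\sigma_3}\times(\text{constant matrix of determinant }1),\qquad
Z=(\ee,\bar\ee)+O(1/y).
\end{equation}
By Liouville's theorem, $\det\Psi=\det(\ee,\bar\ee)=-2i$.

Fix $y_2\in\R$ and let $k(y)=\det(\Phi(y),\Phi(y_2))/[\pi(y-y_2)]$. Then $k\in\hcal_t$, since $F_\ee$ is bounded in $\Im y\ge0$. If $\chi\in\hcal_t$, then $\chi\phi$ is entire and lies in $H^2$, so the principal value of $\int\chi\phi\,(y-y_2)^{-1}dy$ is $\pi i\chi(y_2)\phi(y_2)$. Adding the complex conjugate, we find
\[
\int_\R\chi k\,dy=\frac i2\,\chi(y_2)\det(\phi-\phi^*,\Phi)(y_2)=\frac i2\,\chi(y_2)\det\Psi=\chi(y_2).
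\]
So $k$ is the kernel of $\Pi$, and we have proved the following.

\begin{theo}\label{T1}
Assume {\rm(H)}, and let $N\to\infty$, $t_n\to t\in\R$. Then, uniformly for $y_1,y_2$ in compact sets,
\begin{equation}
\boxed{K\,\kcal_n(c+Ky_1,c+Ky_2)\to\frac{f(y_1)g(y_2)-g(y_1)f(y_2)}{\pi(y_1-y_2)}\,.}
\end{equation}
\end{theo}

\subsection{Double Scaling Limit for Recurrence Coefficients}

This subsection is not needed in Section 3. Let $S$ be one interval, normalized to $[-2,2]$. Write $c=2\cos\theta$, $0<\theta<\pi$, and $z=\xi+\xi^{-1}$, $|\xi|>1$. We attach the index $n$ to an object only when two indices occur. Now $G_n=\xi^{n-N}G_N$, $w$ is independent of $n$, $|E|=1$ on $S$, and
\begin{equation}\label{phase}
E(c)=ie^{i\varphi_n},\qquad\varphi_n=\pi N\int_c^2\rho\,dx+(n-N)\theta-\frac\pi2 .
\end{equation}
Put $b=[2\pi(1-\xi^{-2})]^{-1/2}$, with $b(\infty)>0$. On $S$ we have $\bar b=ib/\xi$. Write $\psi_n=wp_n$ and define
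\[
X=\frac{p_n}{bG},\qquad A=\frac{\xi\,\hat\psi_n}{ib},\qquad U=\frac i{\xi E^2},\qquad\kappa=X(\infty)>0 .
\]
The identity $\psi_n=2\Re(\hat\psi_n/E)$ becomes
\begin{equation}\label{jump}
X=\bar A+UA\ \text{ on }S,\qquad 2|\Im A|=|\psi_n\xi E/b|\ \text{ on }\R\setminus S.
\end{equation}
Also $X_jA_k=\xi^{k-j}(\xi-\xi^{-1})\,p_j(z)\int p_kw^2(z-x)^{-1}dx$. By orthogonality, as $z\to i\infty$,
\begin{equation}\label{prod}
\begin{gathered}
X_nA_n=1+\beta_n\xi^{-1}+O(\xi^{-2}),\qquad X_{n-1}A_n=\gamma_n+O(\xi^{-1}),\\
X_nA_{n-1}=\gamma_n^{-1}+(\gamma_n-\gamma_n^{-1})\xi^{-2}+O(\xi^{-3}).
\end{gathered}
\end{equation}

{\it The contour.} Let $\Gamma$ be the graph of $\eta(x)=\min(K,2-|x|)$ over $S$, oriented from left to right. On it,
\[
\log|E(x+i\eta)|=\pi\int_0^\eta\Re\,[N\rho+(n-N)\omega](x+is)\,ds\ \ge\ N\rho(x)\eta(x)-C.
\]
Indeed, if $|x-c|/K$ and $(2-|x|)N^{2/3}$ both exceed a large constant, the integrand is at least $N\rho(x)/2$. Otherwise the integral and $N\rho\eta$ are $O(1)$. Thus $|E|^{-2}$ is $O(\exp(-c_0|\Re y|^{2m}))$ on the central part $\Gamma_0$, where $|x-c|\le\delta$. It is $O(\exp(-c_0N\eta^{3/2}))$ on the two slanted sides, and $O(\exp(-c_0\sqrt N))$ on the rest of $\Gamma$.

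{\it A Cauchy integral.} Regard $\Gamma$ as a curve from $-1$ to $1$ in the upper $\xi$-half-plane, outside the unit disk. Let $Y=X$ above $\Gamma$, $Y=X-UA$ between $\Gamma$ and the unit circle, and $Y=A^*(\xi+\xi^{-1})$ in the upper half-disk. Extend $Y$ by $Y^*=Y$. It is bounded, and by (\ref{jump}) it has no jump on the circle. Hence
\begin{equation}\label{Y}
Y(\xi)=\kappa+\int\frac{d\tau(s)}{s-\xi}.
\end{equation}
Here $d\tau=UA\,ds/(2\pi i)$ on $\Gamma$, $\tau$ is the conjugate measure on the mirror image of $\Gamma$, and $|d\tau|=|\psi_nbE/\xi|\,dx$ at the points $s=1/\xi(x)$ of $(-1,1)$. We used $|d\xi|=2\pi|b|^2|dz|$. Note that $A(z)=Y(1/\xi)$. With $\tau_j=\int s^jd\tau$ we obtain, as $z\to i\infty$,
\begin{equation}\label{exp}
X=\kappa-\tau_0\xi^{-1}-\tau_1\xi^{-2}-\dots,\qquad
A=\kappa+\tau_{-1}+\tau_{-2}\xi^{-1}+\tau_{-3}\xi^{-2}+\dots
\end{equation}

{\it An a priori bound.} Consider the Bernstein--Szeg\H o approximation $W=2\Re(ib/(\xi E))$ on $S$, with $W=0$ elsewhere. The function $wW$ is the jump of $ib/(\xi G)$. By Cauchy's theorem, $W\perp\pcal_n$, $\int W\psi_n=\kappa$ and $\hat W=ib/\xi$. Moreover $2\int_S|b|^2dx=1$, so
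\[
\|W\|^2=1-2\Re\int_\Gamma\frac{b^2\,dz}{\xi^2E^2}=1+O(K).
\]
Apply (\ref{out}) to $r=W-\kappa\psi_n$. It gives
\begin{equation}\label{Ab}
|1-\kappa A|\le C\|r\|\,|b|^{-1}(\Im z)^{-1/2}\quad\text{on }\Gamma .
\end{equation}
Therefore $\kappa|d\tau|\le C|E|^{-2}\bigl(|b|^2+\|r\|\,|b|\,\eta^{-1/2}\bigr)|dz|$ on $\Gamma$. The integral of this over $\Gamma_0$ is $O(K+\|r\|K^{1/2})$. Over the sides, where $|b|\asymp\eta^{-1/4}$, it is $O(N^{-1/3}+\|r\|N^{-1/6})$, and the rest is negligible. Off $S$ we have $\kappa\psi_n=-r$, so by (\ref{E1}) and the Schwarz inequality the interval $(-1,1)$ contributes $O(\|r\|N^{-1/6})$, even with a weight $|s|^j$. Thus, for each fixed integer $j$,
\[
\kappa\int|s|^j|d\tau|\le C\bigl(K+\|r\|K^{1/2}\bigr).
\]
But $1-\kappa^2=\kappa\tau_{-1}$ by (\ref{prod}) and (\ref{exp}), so $\|r\|^2=\|W\|^2-\kappa^2\le C(K+\|r\|K^{1/2})$. It follows that
\begin{equation}\label{apr}
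\|r\|^2=O(K),\qquad\kappa=1+O(K),\qquad\int|s|^j|d\tau|=O(K),\qquad A=O(1)\text{ on }\Gamma_0 .
\end{equation}

{\it The local equation.} Let $z=c+Ky$, with $-1\le\Im y\le0$ and $|\Re y|\le\delta/K$. By (\ref{apr}) and the decay on the rest of $\Gamma$, everything except $\Gamma_0$ contributes $O(K)$ to the integral in (\ref{Y}). The map $s\mapsto z'=s+s^{-1}$ is conformal near $\Gamma_0$, so $ds/(s-\xi)=dz'/(z'-z)+O(1)\,dz'$ there. Hence
\begin{equation}\label{loc}
A^*(z)=1+\frac1{2\pi i}\int_{\Gamma_0}\frac{U(z')A(z')}{z'-z}\,dz'+O(K).
\end{equation}
Set $t=t_n$ and $\la=\exp[-i(\varphi_n+\theta/2+\pi/4)]$, so that $U(c)=\la^2$. By (\ref{E2}) and the inequality $|e^p-e^{p'}|\le|p-p'|\max(|e^p|,|e^{p'}|)$, on $\Gamma_0$ we have
\[
U(c+Ks)=\la^2e^{2i\Theta(s)}+O\bigl(K\exp(-c_0|\Re s|^{2m})\bigr).
\]
So the function $\la A(c+Ks)$, extended by the constant $\la$ to $|\Re s|>\delta/K$, satisfies (\ref{M}) with an error $O(K)$ in $L^\infty(\ell)$. On the added part this holds because the integral is $O(1/y)$. Invert $1-T_t$ and substitute back into (\ref{loc}). The result is
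\begin{equation}\label{Aa}
\la A(c+Ky)=a_\la(y)+O(K)\qquad\text{on }\Gamma_0\text{ and for bounded real }y .
\end{equation}

{\it The coefficients.} Put $I_{n,j}=\int s^j(s^{-1}-s)\,d\tau_n$. By (\ref{prod}), (\ref{exp}) and (\ref{apr}), up to $O(K^2)$,
\[
\beta_n=\tau_{n,-2}-\tau_{n,0},\qquad
\gamma_n-\gamma_n^{-1}=\tau_{n,-1}-\tau_{n-1,-1}=\tau_{n-1,-3}-\tau_{n,1}.
\]
The first expression for $\gamma_n-\gamma_n^{-1}$ comes from the constant terms in (\ref{prod}), the second from the term $\xi^{-2}$. Adding them, we have
\[
\beta_n=I_{n,-1}+O(K^2),\qquad4(\gamma_n-1)=I_{n,0}+I_{n-1,-2}+O(K^2).
\]
The factor $s^{-1}-s$ has modulus $|z^2-4|^{1/2}$. It improves the above estimates on the sides and on $(-1,1)$ by $N^{-1/3}$, to $O(K^2)$. On $\Gamma_0$ we have $(s^{-1}-s)ds=-s\,dz$. So (\ref{Aa}) and (\ref{u}) yield
\[
I_{n,j}=-\frac1\pi\Im\int_{\Gamma_0}\xi^{j+1}UA\,dz+O(K^2)
=-K\Im\bigl[e^{i(j+1)\theta}(u\la^2+v)\bigr]+O(K^2).
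\]
Here $\la_n^2=-ie^{-i(2\varphi_n+\theta)}$, $\la_{n-1}^2=e^{2i\theta}\la_n^2$ and $t_{n-1}=t_n+O(K)$, so $v$ drops out of both coefficients. Finally, by (\ref{E2}) and (\ref{Aa}), $\psi_n(c+Ky)=2|b(c)|\Re(e^{i\Theta}a_\la)+O(K)$, and $\la$ is a real combination of the components of $\ee$. We arrive at the following result.

\begin{theo}\label{T2}
Assume {\rm(H)} with $S=[-2,2]$ and $c=2\cos\theta$. Let $N\to\infty$ with $t_n$ bounded, and let $\varphi_n$ be as in {\rm(\ref{phase})}. Then
\begin{equation}
\boxed{\gamma_n=1+\frac K2\,u(t_n)\cos2\varphi_n+O(K^2),\qquad
\beta_n=Ku(t_n)\cos(2\varphi_n+\theta)+O(K^2),}
\end{equation}
and, uniformly for bounded real $y$,
\[
\sqrt{\pi\sin\theta}\;\psi_n(c+Ky)=\cos\Bigl(\varphi_n+\frac\theta2\Bigr)f(t_n,y)
-\sin\Bigl(\varphi_n+\frac\theta2\Bigr)g(t_n,y)+O(K).
\]
\end{theo}

\section{Nonlinear Hierarchy}

\subsection{Generating Series}

In this subsection $u(t)$ is any smooth function, and a prime means $\partial_t$. Put
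\[
L=yJ+u\sigma_1=\begin{pmatrix}0&y+u\\-y+u&0\end{pmatrix},\qquad\nabla D=\partial_tD+[D,L].
\]
The equations $\partial_t\Phi=L\Phi$, $\partial_y\Phi=D\Phi$ are compatible when
\begin{equation}\label{zc}
[D,L]=\partial_yL-\partial_tD,\qquad\text{that is,}\qquad\nabla D=J .
\end{equation}
Define polynomials in $u,u',\dots$ by $R_0=u$ and
\begin{equation}\label{rec}
2f_k=\sum_{i+j=k}R_iR_j+\sum_{i+j=k-1}\Bigl(\frac14R_i'R_j'-f_if_j\Bigr),\qquad
R_{k+1}=uf_k-\frac14R_k''.
\end{equation}
For the formal series $\bcal=\sum_{k\ge0}R_ky^{-2k-2}$ and $\ccal=1+\sum_{k\ge0}f_ky^{-2k-2}$ this says that
\[
\ccal^2=1+y^2\bcal^2+\tfrac14\bcal'^{\,2},\qquad u\,\ccal=y^2\bcal+\tfrac14\bcal''.
\]
Differentiating the first identity and using the second, we get $\ccal'=u\bcal'$. So $f_k'=uR_k'$, and $f_k$ vanishes at $u=0$. Hence $R_k,f_k$ are exactly the quantities of \cite{BE}.

The matrices $J,\sigma_1,\sigma_3$ anticommute, and $J\sigma_1=\sigma_3$, $\sigma_3J=\sigma_1$, $\sigma_3\sigma_1=J$. Therefore the series $\mcal=\ccal J+y\bcal\sigma_1-\frac12\bcal'\sigma_3$ satisfies
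\[
\mcal^2=-I,\qquad
\nabla\mcal=(\ccal'-u\bcal')J+2\bigl(u\,\ccal-y^2\bcal-\tfrac14\bcal''\bigr)\sigma_3=0 .
\]
The matrix $D_k$ of \cite{BE} is the polynomial part of $y^{2k}\mcal$,
\[
D_k=y^{2k}J+\sum_{j<k}y^{2(k-j-1)}\bigl(f_jJ+yR_j\sigma_1-\tfrac12R_j'\sigma_3\bigr).
\]
Apply $\nabla$ to $y^{2k}\mcal=D_k+R_k\sigma_1y^{-1}+O(y^{-2})$ and keep the polynomial part:
\begin{equation}\label{key}
\nabla D_k=R_k[J,\sigma_1]=2R_k\sigma_3,\qquad\text{while}\qquad\nabla(tJ)=J+2tu\sigma_3 .
\end{equation}
By linearity we have the theorem of \cite{BE}, together with its converse.

\begin{theo}\label{T3}
For any constants $t_1,\dots,t_m$, the matrix $D=tJ+\sum_{k=1}^mt_kD_k$ satisfies {\rm(\ref{zc})} if and only if
\begin{equation}
\boxed{\sum_{k=1}^mt_kR_k(u)+tu=0 .}
\end{equation}
In particular, $tJ+D_m$ satisfies {\rm(\ref{zc})} if and only if $R_m(u)+tu=0$.
\end{theo}

\subsection{Differential System}

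Now let $u$ be the function in (\ref{u}), and let $\Psi$ be as in (\ref{fg}). Since $\det\Psi=-2i$, the matrices $\Psi_t\Psi^{-1}$ and $D=\Psi_y\Psi^{-1}$ are entire in $y$. By (\ref{Psi}),
\[
\Psi_t\Psi^{-1}=y\,Zi\sigma_3Z^{-1}+O(1/y),\qquad D=(y^{2m}+t)\,Zi\sigma_3Z^{-1}+O(1/y),
\]
where $Zi\sigma_3Z^{-1}=J+O(1/y)$. So both are polynomials.

The first one is $yJ+L_0$, where $L_0$ is real because $\Psi^*=\Psi\sigma_1$. The constant term at infinity of $\partial_ta_\ee+iya_\ee=(yJ+L_0)a_\ee$ gives $L_0\ee=(i-J)a_\ee^{(1)}=u\bar\ee$, by (\ref{u}). Hence $L_0=u\sigma_1$. Thus $\Psi_t=L\Psi$, and cross differentiation gives $\nabla D=J$.

Compare $D$ with $\widetilde D=tJ+D_m=(y^{2m}+t)\mcal+O(1/y)$. Both begin with $y^{2m}J$, and both have the square $-(y^{2m}+t)^2I+O(y^{2m-1})$. Suppose that $D-\widetilde D$ has a leading term $\Delta(t)y^j$, $0\le j<2m$. The squares give $\Delta J+J\Delta=0$. By (\ref{key}), $\nabla(D-\widetilde D)$ does not depend on $y$, which gives $\Delta J-J\Delta=0$. So $\Delta=0$ and $D=\widetilde D$. Theorem \ref{T3} now shows that $R_m(u)+tu=0$.

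For $m=1$ this equation is $u''=2u^3+4tu$. To identify the solution, let $t\to+\infty$ and move $\ell$ to $\R+i\sqrt t$. On that line
\[
\frac1\pi\int e^{2i\Theta}ds=2^{2/3}{\rm Ai}(2^{2/3}t),\qquad
\int|e^{2i\Theta}|\,|ds|=\sqrt{\frac\pi2}\;t^{-1/4}e^{-\frac43t^{3/2}}=O\bigl({\rm Ai}(2^{2/3}t)\bigr).
\]
Hence $a_\la=\la+o(1)$ uniformly on the line, by (\ref{M}). Then (\ref{u}) with $\la=1,i$ gives $u\sim2^{2/3}{\rm Ai}(2^{2/3}t)$. This condition singles out the Hastings--McLeod solution \cite{HM}. Let us record what has been shown.

\begin{theo}\label{T4}
For every $m\ge1$, the function $u$ of {\rm(\ref{u})} is a real solution of $R_m(u)+tu=0$, smooth on the whole line. The column $\Phi=(f,g)^T$ of Theorems {\rm\ref{T1}} and {\rm\ref{T2}} satisfies
\begin{equation}
\partial_t\Phi=L\Phi,\qquad\partial_y\Phi=(tJ+D_m)\Phi ,
\end{equation}
with $f=\cos(\Theta-\frac\pi4)+O(1/y)$ and $g=-\sin(\Theta-\frac\pi4)+O(1/y)$ as $y\to\pm\infty$. If $m=1$, then $u(t)=2^{2/3}q(2^{2/3}t)$, where $q$ is the Hastings--McLeod solution of $q''=sq+2q^3$.
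\end{theo}

\section{Conclusion}

For polynomial potentials that satisfy (H), the double scaling limit is a consequence of the two inequalities (\ref{in}), (\ref{out}) and of the scalar equation (\ref{M}). For every order $2m$ of the zero:
\begin{itemize}
\item The correlation kernel converges to the reproducing kernel of the space (\ref{space}), whatever the number of cuts.
\item For one cut, the recurrence coefficients oscillate with an amplitude proportional to $Ku(t)$, up to an error $O(K^2)$.
\item The function $u$ solves the $m$-th equation of the Painlev\'e II hierarchy, and the kernel is built from a solution of its Lax pair.
\end{itemize}
We have not discussed the separate computation of the free energy in \cite{BE}, the higher terms of the formal expansion given there for the quartic, or the interpretation of $t_1,\dots,t_m$ as deformations of $V$.

\section{Appendix. One Useful Polynomial}

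{\bf Proposition.} {\it Assume {\rm(H)}, let $t_n$ be bounded and $N$ large, and let $\mu$ be the measure {\rm(\ref{mu})}. There is a monic polynomial $Q$ of degree $n$, with all zeros in $\Im z<0$, such that
\[
\Bigl|\log|Q(x)|-\int\log|x-s|\,d\mu(s)\Bigr|\le C,\qquad x\in\R,
\]
where $C$ does not depend on $n,N$.}

\medskip
{\it Proof.} Each cut has a positive integer mass. By the intermediate value theorem, $S$ splits into $n$ intervals $S_j$ with $\mu(S_j)=1$. Let $\delta_j$ be their lengths, and put
\[
x_j=\int_{S_j}s\,d\mu(s),\qquad Q(z)=\prod_{j=1}^n(z-x_j+i\delta_j).
\]

For $s\in S$, let $d(s)$ be the distance to the nearest of the points $a_i,b_i,c$. Then $\rho\asymp d^\alpha$, where $\alpha=1/2$ if that point is an end-point and $\alpha=2m$ if it is $c$. In the variable $\zeta=N^{1/(1+\alpha)}d$, the measure $N\rho\,ds$ has density $\asymp\zeta^\alpha$. The measure $|n-N|\omega\,ds$ has density $O(\zeta^{-1/2})$ in the first case and $O(1)$ in the second. So there is a constant $\zeta_0$ such that $d\mu\asymp N\rho\,ds$ for $\zeta\ge\zeta_0$, and the set $\{\zeta\le\zeta_0\}$ has $|\mu|$-measure $O(1)$.

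It follows that only $O(1)$ intervals $S_j$ meet this set. Call them exceptional. They lie in a region $\zeta\le C$, where the density of $|\mu|$ is $O(\zeta^{-1/2})$. Since they have mass one, their lengths in $\zeta$ are $\asymp1$. Any other interval has length $O(\min_{S_j}d)$, so on it $d\mu/ds\asymp N\rho\asymp1/\delta_j$. In both cases, when $S_j$ is rescaled to unit length, the density of $\mu$ is bounded in $L^{3/2}$. In particular $x_j$ is within $O(\delta_j)$ of $S_j$, and for all $x\in\R$, $s\in S_j$,
\begin{equation}\label{cell}
\Bigl|\log|x-x_j+i\delta_j|-\int_{S_j}\log|x-s'|\,d\mu(s')\Bigr|\le\frac{C\delta_j^2}{\delta_j^2+(x-s)^2}.
\end{equation}
For $|x-x_j|\le C\delta_j$ this follows from H\"older's inequality. For other $x$ it follows from Taylor's formula at $x_j$, whose linear term has integral zero.

Now sum (\ref{cell}) over $j$. The exceptional intervals give $O(1)$. Averaging over $s\in S_j$, we bound the contribution of the others by
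\[
C\int_{\zeta\ge\zeta_0}\frac{\delta(s)\,ds}{\delta(s)^2+(x-s)^2},\qquad\delta(s)=\frac1{N\rho(s)} .
\]
Where $|x-s|\le d(s)/2$ we have $\delta(s)\asymp\delta(x)$, so this part is comparable to an integral of the Poisson kernel and is $O(1)$. The remaining part is at most $4\int_{\zeta\ge\zeta_0}ds/(N\rho d^2)$. Up to a constant, this is bounded by a finite sum of the convergent integrals $\int_{\zeta_0}^\infty\zeta^{-\alpha-2}d\zeta$. \qed

\end{document}
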